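\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\X}{\mathord{\circ}}
\newcommand{\F}{\mathord{\Diamond}}
\newcommand{\G}{\mathord{\Box}}
\newcommand{\eu}{\mathord{\uparrow}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\ann}{\mathord{!}}
\newcommand{\idle}{\mathord{*}}
\newcommand{\beg}{\mathord{\triangleright}}
\newcommand{\fin}{\mathord{\triangleleft}}
\newcommand{\full}{\mathsf{f}}
\newcommand{\void}{\mathsf{o}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\blacksquare$\par\medskip}

\title{Deciding Whether ``Until'' and a Finite Library\\ of LTL Templates Can Express Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

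\begin{center}{\large\bf Abstract}\end{center}
{\em Users of linear-time temporal logic (LTL) often avoid the ``next''
operator and build their specifications from templates. P\u{a}un and
Chechik argued that such users also need \emph{edges}, which express
events. Can one tell whether a given library of templates is
expressive enough?

We study this question for future-time LTL over infinite sequences,
allowing all boolean connectives and arbitrary nesting. Our main
result is an algorithm that decides whether ``until'' and a given
finite library can express edges, and hence all of LTL. When they
cannot, there is an obstruction of one of three explicit forms.

We also decide whether edges, ``eventually'' and a finite library can
express ``until''. This problem is PSPACE-complete, and exactly four
maximal languages with edges and ``eventually'' fail to do so. Without
edges, expressibility of ``until'' is undecidable, even for a single
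next-free template.}

\section{Introduction}

Partial-order reduction requires properties that are closed under
stuttering, and the usual way to guarantee this is to give up the
``next'' operator. P\u{a}un and Chechik~\cite{pc} observed that
specifiers then resort to surrogates for events. They proposed the
edge $\eu A=\lnot A\land\X A$ as a primitive, gave templates that
preserve closure under stuttering, and added events to the pattern
library of Dwyer, Avrunin and Corbett~\cite{dac}. Their aim was a
language that is convenient and has enough expressive power. The
evidence that edges achieve this, and that surrogates do not, came
from examples.

Theorems are available for particular languages. ``Until'' alone
expresses exactly the LTL properties closed under stuttering~\cite{pw},
and membership in the fragments given by the standard operators is
decidable~\cite{prw}. These results fix the language and examine a
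property. The designer of a library needs to examine the language
itself. For boolean connectives, Post's completeness
criterion~\cite{post} does this. Temporal templates are harder,
because nesting produces infinitely many inequivalent formulas in the
same variables.

We prove three results, for finite libraries of future-time LTL
templates.
\begin{itemize}
\item If the library contains ``until'', it is decidable whether it
can express edges (Theorem~\ref{thm:main}). So every proposed set of
LTL-definable surrogates for ``next'' can be judged mechanically.
\item If it contains edges and ``eventually'', it can express
``until'' exactly when it meets four independent conditions
(Theorem~\ref{thm:post}).
\item In general it is undecidable whether a library can express
``until'', even if its templates are closed under stuttering
(Theorem~\ref{thm:und}).
\end{itemize}

Section~\ref{bg} fixes notation. Section~\ref{obs} introduces the
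obstructions and states the main theorem, and Section~\ref{props}
completes its proof. Section~\ref{patterns} proves the other two
theorems. Related work is in Section~\ref{disc}, and
Section~\ref{concl} concludes.

\section{Background}
\label{bg}

LTL formulas are built from variables by boolean connectives, $\X$
(next) and $\U$ (until), with $\F$ and $\G$ as abbreviations. They are
interpreted over infinite sequences of \emph{letters}, that is,
valuations. Other finite alphabets are encoded by valuations. A
\emph{block} is a maximal interval of equal letters. A formula is
\emph{closed under stuttering} if its value does not depend on the
lengths of the finite blocks. As in~\cite{pw}, infinitely many lengths
may be changed at once.

A \emph{template} is a formula $T(p_1,\dots,p_r)$, and a
\emph{library} is a set $\B$ of templates. The \emph{language}
$\LL(\B)$ is the closure of the variables under boolean connectives
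and the operations $T(\varphi_1,\dots,\varphi_r)$, $T\in\B$. It
\emph{defines} the formulas equivalent to its members. A
\emph{signal} is a tuple of its formulas, viewed as a finite-valued
function of the position. To \emph{feed} a signal to a formula is to
substitute it for the variables.

\textbf{We display all sequences backwards}, as left-infinite words
$\cdots s_2s_1s_0$, and think of a formula as scanning from left to
right. The words ``before'', ``after'', ``first'' and ``last'' refer
to this order. Thus $\X A$ says that $A$ held at the previous
position, and $v^\omega$ is $\cdots vvv$. The \emph{output} of a
formula on a factor of a sequence is the word of its values there.

We use three known facts.

\emph{First-order logic}~\cite{kamp,dg}. LTL and first-order logic
define the same properties of sequences, effectively. They can
describe the product of a finite series of elements of a finite
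aperiodic monoid. Each formula has an \emph{index} $n$ such that
$sv^n$ and $sv^{n+1}$ satisfy the same subformulas, for all $s$ and
$v$.

\emph{Stuttering}~\cite{pw}. A formula closed under stuttering can be
effectively rewritten without $\X$. Hence a language with $\U$ defines
every first-order property of the series of block values of any of its
signals. We call this \emph{computing on blocks}.

\emph{The tableau}~\cite{vw}. The \emph{memory} of a sequence, for a
formula $\varphi$, is the set of subformulas true at its last
position. The memory $q$ of $s$ determines the memory $qv$ of $sv$.
The set of memories and this action are computable. A labelling of
positions by memories that follows the action is the true one exactly
when, for each subformula $A\U B$, infinitely many labels contain $B$
or omit $A\U B$.

A \emph{loop} at $q$ is a nonempty word $v$ with $qv=q$. It is of
\emph{finite kind} if $q$ is the memory of a sequence $e^\omega t$,
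with $e$ a letter and $t$ a finite word. It is of \emph{infinite kind}
if $q$ is the memory of $v^\omega$. The latter depends only on the set
of memories met along the loop, and is preserved when this set grows.
A labelling that follows the action and traverses loops of infinite
kind infinitely often is the true one.

If $T(\varphi_1,\dots,\varphi_r)$ occurs in $\varphi$, a loop for
$\varphi$ is a loop of the same kind for each $\varphi_i$. The joint
output of the $\varphi_i$ on it is a loop of that kind for $T$.

The \emph{profile} of a word $v$ records, for each memory $q$, the
memory $qv$ and the set of pairs (letter, memory) met on the way.
Profiles form a finite aperiodic monoid. An element $z$ of the minimal
ideal of a finite aperiodic semigroup satisfies
\begin{equation}\label{eq:band}
zz=z,\qquad zxz=z\ \text{ for all } x.
\end{equation}

\begin{prop}\label{p:reset}
Fix a formula, a kind, and a finite nonempty set $H$ of nonempty
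words. There are $\zeta\in H^+$ and a memory $q_0$ such that
$q_0v\zeta=q_0$ for all $v\in H^*$, and every loop in $H^*\zeta H^*$
at a memory in $q_0H^*$ is of the given kind.
\end{prop}
\begin{pf}
Choose $\zeta$ with profile in the minimal ideal of the profiles of
$H^+$. Let $q_0$ be the memory of $e^\omega\zeta$ or of
$\zeta^\omega$, according to the kind, and apply~(\ref{eq:band}). For
the infinite kind, note that reading $\zeta$ from $q_0v$ meets the
same memories as reading $\zeta\zeta$, which traverses the loop
$\zeta$ at $q_0$.
\end{pf}

\section{Surrogates and Obstructions}
\label{obs}

In this section and the next, $\B$ is a finite library containing
$p\U q$, and $\LL=\LL(\B)$. Since
$\X p=\eu p\lor(p\land\lnot\eu\lnot p)$, defining edges is the same as
defining $\X p$, or all of LTL. We describe three ways in which $\LL$
can fail to do so.

First, the templates may react to an isolated change only after
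certain delays. For $D\subseteq\nat$, call a word $a_0a_1\cdots a_m$ a
\emph{$D$-word} if $a_i\ne a_{i-1}$ only for $i\in D$.

\begin{definition}
A \emph{delay obstruction} is an ultimately periodic set $D$ with
$1\notin D$ that satisfies (D1), or satisfies (D2) for one of the two
kinds.
\begin{description}
\item[(D1)] For all $T\in\B$, letters $e$ and $D$-words $x$, the
output of $T$ on $x$ in $e^\omega x$ is a $D$-word.
\item[(D2)] Whenever $x_0x_1$ is a loop of that kind for $T\in\B$,
each $x_b$ is a nonempty $D$-word, and the last letter of $x_b$ fixes
the memory reached after $x_b$, the outputs of $T$ on $x_0$ and on
$x_1$ are $D$-words.
\end{description}
\end{definition}
For example, $\nat\setminus\{1\}$ satisfies (D1) for the library
$\{p\U q,\X\X p,\X\X\X p\}$.

Second, there may be a sequence about which the templates say nothing
new.

\begin{definition}
A \emph{colouring obstruction} is a sequence $s$ over a finite set of
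colours with two properties. For every $T\in\B$ and every map $\chi$
from colours to letters, the value of $T$ along $\chi(s)$ is a
function of the current colour. The previous colour is not a function
of the current colour.
\end{definition}
For example, $(01)^\omega1$ shows that $\U$ and the debounced edge
$\eu p\land\X\X p$ cannot define $\eu p$.

The third failure is subtler. A long regular oscillation $uu\cdots u$
ends in a disturbance $w$, and this happens again and again. Between
oscillations we may feed a template whatever we like. It must,
however, recover from each disturbance using only what we have learned
about it. Below, $\tau(w,w')$ is the number of steps for which $w$ and
$w'$ remain indistinguishable.

A \emph{clock word} modulo $k\ge2$ is a word over the colours
$\mathbb{Z}_k$ in which each letter equals the previous one or exceeds
it by one. A \emph{repetition} is a pair of equal adjacent letters.

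\begin{definition}
A \emph{test} is a tuple $(k,u,W,\tau)$. Here $u$ contains every
colour, $W$ is a finite set of words, $uu$ and all $uw$ with $w\in W$
are clock words modulo $k$, some $w\in W$ has a repetition, and
$\tau:W\times W\to\nat\cup\{\infty\}$.

A \emph{strategy} of a given kind for $T$ consists of a memory $q$, a
letter $e$ fixing $q$, a map $\chi$ from colours to letters, a word
$y$, and words $x_w$ of a common length, such that
\begin{itemize}
\item $\chi(u)$ fixes $qy$;
\item each $y\,\chi(uw)\,x_w$ is a loop of that kind at $q$;
\item $x_w$ and $x_{w'}$ agree in their first $\tau(w,w')$ letters.
\end{itemize}
It \emph{succeeds} if, along these loops,
\begin{description}
\item[(a)] the output of $T$ on some $\chi(uw)$ is not a function of
the colour, or
\item[(b)] the outputs on some $x_w$ and $x_{w'}$ differ within their
first $\tau(w,w')$ letters.
\end{description}
A \emph{recovery obstruction} is a test and a kind for which no
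$T\in\B$ has a successful strategy.
\end{definition}

There is no fourth way to fail.

\begin{theorem}\label{thm:main}
A finite library containing $p\U q$ defines $\eu p$ if and only if it
has no delay, colouring or recovery obstruction. Whether it defines
$\eu p$ is decidable.
\end{theorem}

We begin with the easier direction.

\begin{prop}\label{p:sound}
If there is an obstruction, $\LL$ does not define $\X p$. The
existence of an obstruction is semi-decidable.
\end{prop}
\begin{pf}
Let $\varphi\in\LL$ have index $n$. In each case we use induction over
the formulas $\theta$ from which $\varphi$ is built. Variables and
boolean connectives are immediate.

\emph{Delay.} Let $\varphi$ have the single variable $p$. Under (D1),
the output of each $\theta$ on $11$ in $0^\omega11$ is a $D$-word.
Under (D2), take a memory at which $0^{n+2}1^{n+2}$ is a loop of the
given kind. The outputs of each $\theta$ on the two halves are
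$D$-words, since the arguments of a template supply a loop as in (D2).
The output of $\X p$, however, changes at index $1$.

\emph{Colouring.} Along $s$, each $\theta$ is a function of the
current colour. The previous colour is not.

\emph{Recovery.} Let $\varphi$ be over the alphabet
$\mathbb{Z}_k\cup\{\idle\}$. Apply Property~\ref{p:reset} to the set
$H$ of words $h_w=u^{n+1}w\,\idle^{n+1}$, $w\in W$. We claim the
following for all $q\in q_0H^*$ and $\alpha\in H^*$.
\begin{itemize}
\item[(i)] When $u^{n+1}w$ is read from $q$, the output of $\theta$ on
the final $uw$ is a function of the colour.
\item[(ii)] The outputs of $\theta$ on $\idle^{n+1}\alpha$, read from
$qu^{n+1}w$ and from $qu^{n+1}w'$, agree in their first $\tau(w,w')$
letters.
\end{itemize}
Suppose that this holds for $\theta_1,\dots,\theta_r$ and fails for
$T(\theta_1,\dots,\theta_r)$ at $q=q_0\beta$ and $\alpha$, where
$\beta\in H^*$. The words $\beta h_w\alpha\zeta$ are loops of the
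given kind at $q_0$. The joint outputs of the $\theta_i$ on them have
the form $y\chi(uw)x_w$. Neither $y$ nor $\chi$ depends on $w$,
because $u$ is read before $w$ and contains every colour. The $x_w$
respect $\tau$ by (ii). Moreover $\idle$ fixes $q_0$ and $u$ fixes
$qu^n$. This gives a successful strategy for $T$, a contradiction. So
$\varphi$ satisfies (i). The property ``the colour has just changed''
does not.

Finally, enumerate all ultimately periodic sets $D$, all finite sets
of colours, and all tests. For a given $D$ or test, the
counterexamples to (D1) or (D2), and the successful strategies, are
recognized by finite automata that track the memories met. (The words
$x_w$ are read in parallel.) For a given set of colours, the existence
of an obstruction is an instance of LTL satisfiability.
\end{pf}

\section{Properties of Unobstructed Libraries}
\label{props}

Assume now that there is no obstruction. We define $\X$ first on
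slowly changing signals, then wherever a signal changes irregularly,
and finally inside regular oscillations.

\subsection{Slow Signals}

A boolean sequence is \emph{$N$-slow} if all its blocks, except
possibly the last, have length at least $N$.

\begin{prop}\label{p:slow}
For some $N$, a formula of $\LL$ agrees with $\X p$ on all $N$-slow
sequences.
\end{prop}
\begin{pf}
Consider in turn the sequences with at most one change, with finitely
many changes, and with infinitely many. For the class at hand, let $D$
be the set of $d$ such that $\X^dp$ is definable on its $N$-slow
members for some $N$. This set contains $0$ and is closed under
addition, so it is ultimately periodic. Suppose $1\notin D$.

For the first class, take a counterexample to (D1). Feed $T$ the
letter $e$ until $p$ changes, then $x$, and then hold the last letter
of $x$. This signal is definable because $x$ is a $D$-word. The output
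changes $d$ steps after $p$ does, for some $d\notin D$. Counting the
changes of the output, which is a computation on blocks, tells us
whether $d$ steps have passed. So $d\in D$, a contradiction.

For the other two classes, take a counterexample to (D2) of the
corresponding kind. On each block where $p=b$, feed $x_b$ and hold its
last letter. For the infinite kind, $T$ then runs through the given
loop. For the finite kind, the loop starts at the memory of some
$e^\omega t$. Feed $e$ until $p$ first changes, and on the next block
feed $tx_0$ or $tx_0x_1$, according to its value. This is possible
because all delays of the first change are already definable.

We obtain a change of output at a fixed distance $d\notin D$ after
every change of $p$ in one direction, except perhaps the first change.
Using $\lnot p$ covers the other direction. Again $d\in D$, a
contradiction. So $1\in D$ for each class, and a next-free formula
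tells whether $p$ changes infinitely often.
\end{pf}

Fix $N\ge1$ as above and put $K=2N$. Suppose that a formula marks some
blocks of a signal, any two at least $K$ blocks apart. The signal
``one of the last $N$ blocks is marked'' is $N$-slow, and it rises
where a marked block begins. So for each $d$ we can define the
positions $d$ steps after these beginnings. We say that such blocks
can be \emph{timed}.

\subsection{Stretches and Episodes}

The \emph{window} of a block of a signal $z$ lists the values of the
last $3K$ blocks, or of all blocks if there are fewer. The block is
\emph{regular} if its window has length $3K$ and a period at most $K$.
Irregular blocks with equal windows are more than $K$ blocks apart.
Hence the blocks lying boundedly many blocks after an irregular one
fall into finitely many families that can be timed.

A \emph{stretch} is a maximal series of consecutive regular blocks. A
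word with periods $i$ and $j$ and length at least $i+j$ has period
$\gcd(i,j)$~\cite{fw}. So the windows in a stretch have the same least
period $k$, with $2\le k\le K$, and they cycle through $k$ distinct
values. Numbering each possible cycle once and for all turns the
stretch into a clock word modulo $k$.

An \emph{$R$-episode} is a word $\ann^R\,v\,\idle^j$, where $j\ge R$
and $v$ is a possibly empty clock word. We call $\ann^R$ its
\emph{announcement}. An \emph{episode sequence} of infinite kind
consists of infinitely many $R$-episodes. One of finite kind consists
of $\idle^\omega$ followed by finitely many.

Let $m\ge2R+K$. The stretches of period $k$ that have a beginning can
be definably \emph{converted} into $R$-episodes. From the start of the
$m$-th block of such a stretch emit $\ann^R$, then emit the colours
for as long as the stretch lasts, and emit $\idle$ elsewhere. The
positions of a stretch up to and including its first emitted colour
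lie in blocks that can be timed.

A \emph{machine} modulo $k$ is a deterministic finite automaton over
$\mathbb{Z}_k$ with an aperiodic transition monoid and an output in
each state. We may assume that it is minimal, that words other than
clock words lead to an error state, and that otherwise the output
shows the last colour. The \emph{action} of a word is the map it
induces on the states.

Fix a kind. A machine $f$ is \emph{realizable on} a set $P$ of clock
words if, for some $R$, a signal has the following property on all
episode sequences of that kind. Whenever the clock word of an episode
begins with a nonempty $v\in P$, the signal equals $f(v)$ at the last
position of $v$. We omit ``on $P$'' when $P$ contains all clock words.
We call $P$ \emph{solved} if every machine is realizable on $P$.

\begin{prop}\label{p:all}
For each kind and $2\le k\le K$, every machine modulo $k$ is
realizable.
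\end{prop}

The proof takes the next two subsections. Fix the kind and $k$, and
assume the result for all $k'$ with $k<k'\le K$.

\subsection{Reduction to Quiet Components}

For $R\ge N$ the signals $\ann$ and $\idle$ are slow. So, starting
from a large enough $R$, we can definably \emph{edit} episodes. We can
shorten the announcement. We can replace $v$ by $\alpha v\beta$ for
fixed $\alpha$ and $\beta$, leaving $v$ in place. We can also end the
clock word just before the first position at which a given formula
holds, and we always do so if it would otherwise cease to be a clock
word.

This has an important consequence. \emph{If $g$ is realizable, the
action of $v$ on $g$ is definable a bounded number of steps after $v$
ends.} Indeed, since $g$ is minimal, the action is determined by the
outputs $g(\alpha v\beta)$ for finitely many pairs $\alpha,\beta$.

Let $\psi$ map colours to outputs of $g$. A state reached by a
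nonempty clock word with last colour $c$ is \emph{quiet} if its output
is $\psi(c)$. A \emph{component} is a strongly connected component of
the graph of quiet states. For a quiet state $s$, let $Q(s)$ be the
set of words whose path from $s$ stays in quiet states, and $C(s)$ the
set of words whose path stays in the component of $s$. Both sets
depend on $\psi$.

For a prefix-closed set $P$ of clock words, let $\overline P$ consist
of the clock words that extend a member of $P$ by at most one letter.
Call $(\psi,s)$ \emph{relevant to $P$} if some word of $P$ leads to
$s$ and has a suffix, containing every colour, along which all states
are quiet.

\begin{prop}\label{p:assemble}
Let $g$ be realizable. If $\overline{C(s)}$ is solved for every
$(\psi,s)$ relevant to $P$, then $\overline P$ is solved.
\end{prop}
\begin{pf}
Let $f$ be a machine. Choose $R'$ large enough for the finitely many
signals used below, then $m$ large, and then $R$ large. Let $z$ be the
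output of $g$ on the clock words, $1,\dots,R$ on the announcements,
and $\idle$ elsewhere. As $R\ge3K$, each stretch of $z$ lies within
one clock word. Convert the stretches into inner $R'$-episodes,
separately for each period. In every inner sequence that we use, we
also insert an empty episode during each outer announcement. The inner
sequences then have the same kind as the outer one.

A stretch with no change of colour has boundedly many blocks, since
$g$ is aperiodic. For large $m$ it yields no episode. Any other
stretch passes through all colours, so its period is at least $k$. If
the period is exactly $k$, the stretch is quiet for a map $\psi$ that
can be read from the window.

Cut the outer clock word into pieces: the inner clock words, and the
blocks or parts of blocks outside them. On a piece of the latter sort,
we can count positions up to any fixed bound. This gives the action on
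$g\times f$ of the part read so far. On a piece of period greater than
$k$, the induction hypothesis gives the same information. For a piece
of period $k$, we obtain its action on $g$ shortly after it ends, and
before the next announcement. Multiplying actions is a computation on
blocks. We therefore know the state $s$ of $g$ just before each inner
clock word of period $k$.

It remains to follow $f$ through such a word. Feed the inner episodes
to the signals that solve the sets $\overline{C(s)}$, for all relevant
pairs, asking each for the action on $g\times f$. Use the answer that
belongs to the actual $(\psi,s)$. It is correct up to and including
the position at which $g$ leaves the component of $s$.

Mark the first reported exit in each stretch. These marks are at least
$K$ blocks apart, so they can be timed. After each mark, start a new
announcement, reading its $R'$ positions one by one. Then treat the
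rest of the stretch in the same way, with fresh copies of the solving
signals. Each round begins in a later component, so the number of
states of $g$ bounds the number of rounds needed.

While the outer prefix is in $\overline P$, all pairs encountered are
relevant. We then know the actions of all pieces, and their product
gives the output of $f$. Elsewhere the answers may be wrong. Even so,
each round has at most one mark per stretch, so all the sequences fed
remain episode sequences, and other episodes are unaffected.
\end{pf}

\subsection{Shrinking a Component}

In this subsection, the \emph{profile} of a colour word $v$ records,
for every $T\in\B$, map $\chi$ and memory $r$ of $T$, the memory
$r\chi(v)$ and the set of pairs (colour, memory) met. These profiles
form a finite aperiodic monoid that does not depend on $g$.

\begin{prop}\label{p:sensor}
Let $s$ be a quiet state whose component has at least two colours, and
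let some word of $Q(s)$ have a repetition. There are a machine $S_s$
and a word $w_s\in Q(s)$ such that:
\begin{itemize}
\item[(i)] $S_s$ is realizable if we admit only episode sequences all
of whose clock words lie in $Q(s)$;
\item[(ii)] if $v\in C(s)$ leads back to $s$ and $w'\in Q(s)$ has the
profile of $w_s$, the output of $S_s$ on $w'$ in $vw'$ is not a
function of the colour.
\end{itemize}
\end{prop}
\begin{pf}
The profiles of the nonempty words in $C(s)$ that lead back to $s$
form a semigroup. Choose such a word $u$, containing every colour,
with profile in the minimal ideal. Let $W\subseteq Q(s)$ be a finite
set that represents every profile in $Q(s)$ and includes a word with a
repetition.

Call a function of profiles a \emph{$j$-reading} if some signal shows
its value $j$ steps after the end of each clock word, on the sequences
admitted in (i), for some $R$. A $j$-reading is also a
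$(j+1)$-reading, since $\U$ can hold a value. Let $\tau(w,w')$ be the
number of $j\ge1$ for which no $j$-reading separates $w$ from $w'$.

As there is no recovery obstruction, some $T$ has a successful
strategy for $(k,u,W,\tau)$, of our fixed kind. We can carry it out.
Feed $y\chi(u)$ at the end of each announcement and $\chi(v)$ during
the clock word $v$. Then feed $x_w$, where $w$ has the profile of $v$,
and feed $e$ at other times. The $j$-th letter of $x_w$ is determined
by finitely many $j$-readings, so this signal is definable. For the
finite kind, begin with a constant letter, and bring $T$ to $q$ during
the first announcement. For the infinite kind, each episode traverses
a loop of infinite kind. In both cases $T$ has memory $q$ between
episodes.

The output of $T$, $j$ steps after $v$, is now itself a $j$-reading.
So the strategy cannot succeed by (b), and it succeeds by (a) for some
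$w$. Put $r=qy$, let $S_s(v)$ give the value of $T$ in $r\chi(v)$, and
let $w_s=uuw$. We have just proved (i). For $v$ as in (ii),
equation~(\ref{eq:band}) gives
\[ r\chi(vu)=r\chi(uvu)=r\chi(u)=r. \]
So the output on $w_s$, read from $r\chi(v)$, is not a function of the
colour. This depends only on the profile of $w_s$.
\end{pf}

\begin{prop}\label{p:core}
If $g$ is realizable, $\overline{C(s)}$ is solved for every $\psi$ and
every quiet state $s$.
\end{prop}
\begin{pf}
Let $C$ be the component of $s$. We use induction on $\mu(C)$, the
maximum over $t\in C$ of the number of profiles of words in $Q(t)$. By
editing, we can run $g$ from $s$.

If $C$ has one colour, a word of $\overline{C(s)}$ is a constant word
followed by at most one letter. Its length can be counted from the
announcement up to any bound, so the set is solved.

If no word of $Q(s)$ has a repetition, the output of $g$ changes at
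every step of a word in $\overline{C(s)}$. Computing on blocks solves
the set.

Otherwise Property~\ref{p:sensor} applies to every $t\in C$. Choose a
word $\pi_t$ leading from $t$ to $s$ within $C$. Let $g'$ be the
machine that, on $v$, outputs the colour, the output of $g$ started in
$s$, and, as long as $v\in Q(s)$, all the values $S_t(\pi_tv)$. It is
realizable. Indeed, the output of $g$ reveals the first position at
which the word leaves $Q(s)$. Ending the clock word just before that
position keeps the input of $S_t$ in $Q(t)$.

Let $(\psi',s')$ be relevant to $C(s)$ for $g'$, with component $C'$.
Then $\psi'$ agrees with $\psi$ on the output of $g$. Since $g$ is
minimal, states of $C'$ determine states of $g$, and these lie in $C$.
Take $t'\in C'$, lying over $t$. It is reached by some $v\in C(s)$,
and $\pi_tv$ leads from $t$ back to $t$. We have
$Q(t')\subseteq Q(t)$, and by Property~\ref{p:sensor}(ii) no word of
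$Q(t')$ has the profile of $w_t$. Hence $\mu(C')<\mu(C)$, and
$\overline{C(s')}$ is solved. Now apply Property~\ref{p:assemble} to
$g'$ and $P=C(s)$.
\end{pf}

\begin{pf}[Proof of Property~\ref{p:all}]
Let $g$ output just the colour, and let $P$ contain all clock words.
Apply Properties~\ref{p:core} and~\ref{p:assemble}.
\end{pf}

\subsection{Defining ``Next''}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Suppose that there is no obstruction. Let $z_0=p$. Let $z_{j+1}$
consist of $z_j$ and the formulas $T(\chi(z_j))$, for all $T\in\B$ and
all maps $\chi$. We define the positions at which a block of $z_K$
begins.

Irregular blocks can be timed. Stretches that have a beginning are
converted into episodes and handled by Property~\ref{p:all}, with
$\G\F$ selecting the kind.

Now take a position in a stretch with no beginning, and consider the
sequence up to it. There $z_K$ is not constant and takes at most $K$
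values, each infinitely often. So $p$ is not constant, and for some
$j<K$ the signal $z_{j+1}$ is a function of $z_j$. Since $z_j$ is not
a colouring obstruction, its previous value is a function of its
current value. Each value is sometimes preceded by a different one, so
this is always the case. Thus every position of such a stretch begins
a block of $z_K$.

Where a block of $z_K$ begins, $\X p$ is the value of $p$ on the
previous block. Elsewhere it is $p$. So $\LL$ defines $\X p$.
Property~\ref{p:sound} gives the converse.

To decide the question, search in parallel for an obstruction and for
a member of $\LL$ equivalent to $\X p$. Exactly one search ends.
\end{pf}

\section{Edges and Pattern Libraries}
\label{patterns}

We now ask whether a library defines $p\U q$. Equivalently, we ask
whether it defines every LTL property closed under stuttering.

\subsection{Libraries with Edges}

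To evaluate $p\U q$, a formula must store a bit that can be
overwritten, and it must display a bit for an unlimited time.
Different templates may supply these two abilities.

\begin{definition}
Let $q_0,q_1$ be memories of $T$ fixed by one letter $e$, and let
$x_0,x_1$ be nonempty words.

They form a \emph{latch} if $q_{1-b}x_b=q_b$ for both $b$, and $T$
holds in exactly one of $q_0,q_1$. The latch is of a given kind if the
loop $x_1x_0$ at $q_0$ is.

They form a \emph{register} if $q_ax_b=q_b$ for all $a,b$, and
$x_0,x_1$ have a common prefix $y$, possibly empty, such that $T$
holds in exactly one of $q_0y,q_1y$. The register is of a given kind
if both loops $x_b$ at $q_b$ are.
\end{definition}
With the two kinds, this gives four \emph{devices}.

\begin{theorem}\label{thm:post}
A library containing $\eu p$ and $\F p$ defines $p\U q$ if and only if
each of the four devices occurs in some template. For finite libraries
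this is PSPACE-complete. There are exactly four maximal languages that
contain $\eu p$ and $\F p$ and do not define $p\U q$.
\end{theorem}
\begin{pf}
\emph{Necessity.} Suppose that a formula of index $n$ has value $b$ on
every sequence ending in $g_be^j$, for $b=0,1$ and all $j\ge1$. Then
it has all four devices. To see this, put $h_b=g_be^{n+1}$. Latches
are found at the memories of $(h_1h_0)^\omega$ and
$e^\omega(h_1h_0)^{n+1}$. Property~\ref{p:reset} gives registers with
$x_b=\zeta h_b$. This applies to every formula equivalent to $p\U q$.

Variables and the templates $\lnot$, $\land$, $\X$, $\F$ have no
device, since their memories $q_0,q_1$ would coincide. So it suffices
to show that a device of $T(\varphi_1,\dots,\varphi_r)$ occurs in $T$
or in some $\varphi_i$.

For a latch, either some $\varphi_i$ distinguishes $q_0$ from $q_1$,
or the joint outputs of the $\varphi_i$ on $e,x_0,x_1$ form a latch
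for $T$. For a register, suppose that some $\varphi_i$ distinguishes
$q_0y'$ from $q_1y'$, where $y'$ is a prefix of some $x_a$. Then the
words $x_ax_bx_b$ give a register for $\varphi_i$. Otherwise the joint
outputs on $e,x_0,x_1$ are the same from $q_0$ as from $q_1$, and they
form a register for $T$. The kind is preserved in each case.

\emph{Sufficiency.} Call a position \emph{neutral} if $p\land\lnot q$
holds. Then $p\U q$ says that the last non-neutral position exists and
satisfies $q$. Take $R$ large. A \emph{trigger} is a position that
ends exactly $R$ neutral positions following a non-neutral one. Its
\emph{bit} is the value of $q$ at the latter. Triggers are more than
$R$ apart, so with $\X$ we can feed a chosen word of length at most
$R$ at each of them.

Feed a register $x_bx_b$ at each trigger with bit $b$, and $e$
elsewhere. If there are infinitely many triggers, which $\G\F$
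detects, use the infinite kind. Otherwise use the finite kind,
starting with a constant letter and steering to $q_b$ at the first
trigger. At each later trigger, the output after $y$ reveals the
previous bit. So within $R$ steps we recognize the \emph{switches}:
the first trigger, if there is one, and those whose bit differs from
the previous bit.

The bits of the switches alternate. Feed them, $R$ steps late, to a
latch in the same way, using $x_b$ and choosing the kind by the number
of switches. From $2R$ steps after the last trigger, the latch
displays its bit. If there has been no switch, all bits are equal and
$\F$ finds their value. This defines $p\U q$ when the last $4R$
positions are neutral. Otherwise $\X$ suffices.

\emph{Complexity.} A device can be guessed as paths in two copies of
the tableau, in polynomial space. For hardness, use satisfiability of
a formula $\theta$ on finite traces, which is
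PSPACE-complete~\cite{dv}. Let $\theta'$ evaluate $\theta$ on a finite
segment delimited by a fresh variable, and take fresh $p,q$. If
$\theta$ is unsatisfiable, $(p\U q)\land\F\theta'$ is false. Otherwise
it has all four devices, by the first paragraph of this proof.

\emph{Maximal languages.} The formulas lacking one given device form a
language, and every language in question lies in one of these four. It
remains to find, for each device, a template with only that device.

The template $r\land\X(\lnot r\U(r\land q))$ has registers of both
kinds. It has no latch, since its value in a memory fixed by $e$
depends only on $e$. The template ``$p\U q$, and the non-neutral
positions so far alternate between $q$ and $\lnot q$'' has latches of
both kinds. It has no register: a word with a non-neutral letter can
preserve alternation from two memories only if they agree on $p\U q$,
and neutral words do not change $p\U q$.

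Conjoining either template with $\G\F\eu z$, for a fresh $z$, keeps
only the infinite kind. Conjoining it with ``the arguments change
finitely often'' keeps only the finite kind, because loops of infinite
kind satisfying this are constant.
\end{pf}

As an example, consider the Existence patterns listed in~\cite{pc}.
Each of the four ``before $R$'' formulas has all four devices, by the
first paragraph of the proof. So any one of them, with edges and $\F$,
yields all of LTL. The formulas for the other scopes are boolean
combinations of formulas $\F A$ and $\G A$. These are constant along
loops and have no device. Even all of them together, with edges, do
not define ``until''.

\subsection{Libraries without Edges}

\begin{theorem}\label{thm:und}
It is undecidable whether a given next-free template defines $p\U q$.
This remains true if all templates of the forms $\F A$ and $\G A$ are
added.
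\end{theorem}
The added templates include the existence and universality rules for
edges in~\cite{pc}. We reduce from halting of deterministic
two-counter machines~\cite{minsky}. The library will offer $p\U q$
only if its arguments carry no work area in which a simulation has
neither halted nor run out of room.

\emph{The library.} Let $(q_s,x_s,y_s)$, $s\ge0$, be the run of the
machine from zero counters, repeating the final configuration if it
halts. Let $\sigma_1,\dots,\sigma_k$ list its states and two symbols
$c_1,c_2$. Fix a large even $L$. Give these symbols and two markers
$\beg,\fin$ distinct even \emph{lengths} strictly between $L/2$ and
$L$.

Let $a,b$ be arguments, made disjoint by replacing $a$ with
$a\land\lnot b$. A \emph{pulse} is a maximal interval on which $a$
holds. A \emph{group} is a maximal interval without $b$ that is finite
and contains a pulse. Label a group by the symbol whose length is its
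number of pulses, by $\void$ if this number is $L$, by $\full$ if it
exceeds $L$, and as junk otherwise. The labels form the
\emph{reading} of the sequence.

A \emph{zone} is a word in $\beg(S_1\cdots S_k)^+\fin$, where $S_j$ is
the set of words in $(\sigma_j\{\void,\full\})^+$ that contain
$\full$. The factors $S_1\cdots S_k$ are \emph{cells} $0,1,\dots$, and
the factor $S_j$ of cell $n$ is the \emph{slot} $(\sigma_j,n)$. Its
first $\full$ is its \emph{head}. A formula $g$ \emph{marks} the slot
if it holds somewhere on the pulses of the head and nowhere on those
of the preceding group. Configuration $s$ is represented by
\[ K_s=\{(q_s,2s),\,(c_1,2s+x_s),\,(c_2,2s+y_s)\}. \]

A template \emph{selects} certain slots if it holds exactly when $a$
holds and the reading so far ends in a prefix of a zone whose last
letter is the head of such a slot. $\mathit{Seed}(a,b)$ selects $K_0$.
$\mathit{Step}(a,b,g)$ decides about a slot from the marks of $g$ in
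earlier cells. It finds the first marked state slot $(q,n)$, and
treats counter $i$ as zero when $(c_i,n)$ is marked. The machine then
prescribes a state $q'$ and increments $\delta_i$. The template
selects $(q',n+2)$, and also $(c_i,n_i+2+\delta_i)$, where $(c_i,n_i)$
is the first marked $c_i$-slot. All three cell numbers in $K_s$
increase strictly with $s$. So if the marked slots are
$\bigcup_{s\in S}K_s$, $\mathit{Step}$ selects $K_{1+\min S}$, or
nothing when $S$ is empty.

The conditions $q$, $p\land\lnot q$ and $\lnot p\land\lnot q$ give six
ordered pairs $(a,b)$ of distinct conditions.
$\mathit{Guard}(p,q,g_1,\dots,g_6)$ is the conjunction of $p\U q$ with
the following \emph{guard}. In every zone in the reading for the
$i$-th pair, $g_i$ marks a halting slot or a slot in the last two
cells.

The three templates are first-order definable and closed under
stuttering, so they have computable next-free forms. Selector
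variables merge them into one template with the same language.

\emph{The machine halts.} For each pair, apply $\mathit{Step}$ to
$\mathit{Seed}$ $s$ times. In every zone, the result marks the slots
of $K_s$ that exist. Let $g_i$ be the disjunction of these formulas up
to the halting time. The guard is then always true, so $p\U q$ is
defined.

\emph{The machine does not halt.} Fix $d\ge1$. We construct a periodic
sequence on which no formula with templates nested at most $d$ deep
equals $p\U q$. Let $z_1\cdots z_n\fin$ be the zone with $3d$ cells
whose slots are $(\sigma_j\full)^{d+1}$.

The sequence is made of \emph{units}. A unit has a name and an
\emph{address}. The name is a symbol or the \emph{blank} $\void$, of
length $L$. The address is a \emph{frame}: an expression, built as
follows, that denotes a word of units with one hole.
\begin{enumerate}
\item There are two \emph{basic} frames, of sorts $0$ and $1$. Each is
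just a hole.
\item $C+D$ is $D[\void]\,C[\,\cdot\,]$, where the blank has address
$D$.
\item If $z_j=\full$, then $C_j$ is
\[ C[\fin]\,C[z_1]\cdots C[z_{j-1}]\,C[\void\,\cdot\,]\,C[\fin]\,C[\fin]. \]
\end{enumerate}
In rule 3, a letter $z_i=\full$ stands for two blanks, the second with
address $C_i$. All other displayed units have address $C$. The first
blank of such a letter, and the blank before the hole, are
\emph{stems}. Both $C+D$ and $C_j$ have the sort of $C$. With the same
conventions, put
\[ C^\sharp=C[\fin]\,C[z_1]\cdots C[z_n]\,C[\fin]\,C[\fin]. \]
An occurrence of either displayed word is an \emph{instance over $C$}.
The \emph{gap} between two of its consecutive letters contains one
copy of each unit of $C$. Measuring frames by their number of units,
every unit of $C$ has an address smaller than $C$.

A unit of length $\ell$ is written as $(\pi\star)^\ell$. The
\emph{spacer} $\star$ satisfies $p\land\lnot q$. In $\pi$, $p$ is
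false and $q$ is the sort of the address. A set of addresses, possibly
with $\star$, denotes the corresponding set of positions.

For $e\le d$, the \emph{$e$-classes} are the sets $K_{s,r}$, with
$s<e$ and $1\le r\le e$, of indices of the $r$-th $\full$ in the three
slots of $K_s$. A set of addresses, possibly with $\star$, is an
\emph{$e$-set} if it does not separate
\begin{itemize}
\item $C+D$ from $C$;
\item $C_j$ from $C$, when $j$ is in no $e$-class;
\item $C_j$ from $C_{j'}$, when $j,j'$ are in the same $e$-class.
\end{itemize}
The $e$-sets form a boolean algebra, increasing with $e$.

\begin{prop}\label{p:sets}
Let $A,B,G$ be $e$-sets, with $e<d$ and $A\cap B=\emptyset$. There is
an $(e+1)$-set that equals $\mathit{Step}(A,B,G)$ along $V^\omega$,
for every product $V$ of words $C^\sharp$. The same holds for
$\mathit{Seed}(A,B)$.
\end{prop}
\begin{pf}
If $\star\in B$, each group has one pulse. If $\star\in A$, each
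completed group has an odd number, since units have even length.
Either way $\beg$ is never read, and the empty set works.

Assume $\star\notin A\cup B$. Call $C$ \emph{clean} if $C\in A$, no
unit of $C$ is in $A$, and some unit of $C$ is in $B$. Suppose that
the template holds at some position. The zone prefix begins with
groups $\beg$ and $\sigma_1$. Each is a single unit, since two units
have more than $L$ pulses.

These two units belong to the same instance. Otherwise, let their
addresses be $C$ and $C'$. The partner of each in its own instance is
also in $A$, and no unit of $A$ lies between the two. So each lies in
the gap between the other and its partner. Then each of $C,C'$ is
smaller than the other, which is impossible.

It follows that the instance is over a clean frame $C$. Its last
$\fin$ but one is a group by itself, so our position lies in an
earlier letter. As its group has more than $L$ pulses, it lies after
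the stem of some letter $z_j$. No unit of $B$ comes between the stem
and the position. Otherwise the preceding group would consist of
blanks, because only the last unit of a letter can be a symbol.

The earlier letters $z_i=\full$ read as $\full$ if $C_i\in A$, and as
$\void$ otherwise. A slot with head $z_i$ is marked exactly when
$C_i\in G$ and $C\notin G$. So the marked slots form a union of sets
$K_s$ with $s<e$. Hence the selected slots are those of one $K_s$ with
$s\le e$, or none. Their heads form a class $K_{s,r}$ with $r\le e+1$.
Put $J(C)=K_{s,1}\cup\dots\cup K_{s,r}$, or $J(C)=\emptyset$ if no
slot is selected. Thus the template holds exactly on those units of
$A$ that follow, within one letter and with no unit of $B$ between,
the stem of some $z_j$ with $j\in J(C)$, in an instance over a clean
$C$.

Define a set $P$ of frames by recursion. It contains no basic frame.
It contains $C+D$ when it contains $C$. It contains $C_j$ when $C$ is
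clean and $j\in J(C)$, or when $C\in P\setminus B$. Now consider the
units that fill one basic hole. Up to uses of rule 2, the first has a
basic address, and each later one has address $C_j$, where its
predecessor is the stem of $z_j$ over $C$. So the template holds
exactly on $P\cap A$. This is an $(e+1)$-set, because
$A\cap B=\emptyset$ and $J(C)$ is a union of $(e+1)$-classes.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:und}]
It remains to finish the non-halting case. Let $\mathcal{A}_0$ be the
boolean algebra generated by $p$ and $q$. Let $\mathcal{A}_{e+1}$ be
generated by $\mathcal{A}_e$ and the sets that Property~\ref{p:sets}
gives for its members. These algebras are finite.

Take disjoint nonempty $A,B\in\mathcal{A}_d$ not containing $\star$.
Choose smallest frames $C\in A$ and $D\in B$. Exchanging $A$ and $B$
if necessary, assume that $D$ is no larger than $C$. Then $C+D$ is
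clean, so $(C+D)^\sharp$ contains a zone in the reading for $(A,B)$.
In this zone a $d$-set marks only slots of the $K_s$ with $s<d$. None
of them is halting or lies in the last two cells. Let $V$ be the
product of these words for all such pairs, and of $C^\sharp$ for the
two basic frames.

By induction, each formula of depth $e\le d$ equals a member of
$\mathcal{A}_e$ along $V^\omega$. Property~\ref{p:sets} covers
$\mathit{Seed}$ and $\mathit{Step}$. Templates $\F A$ and $\G A$ are
constant along a periodic sequence. For $\mathit{Guard}$, if all three
conditions are nonempty sets, the two without $\star$ make the guard
false everywhere. Otherwise each group has one pulse, so the guard is
true, and $p\U q$ is constant or equals $q$.

So all these formulas are constant on the spacers. The formula
$p\U q$ is not, since units of both sorts occur. As $d$ was arbitrary,
it is not defined.
\end{pf}

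\section{Discussion and Related Work}
\label{disc}

Kamp~\cite{kamp} and Peled and Wilke~\cite{pw} prove that particular
operators are complete. Kaminski~\cite{kam} does the same for the
until-free properties closed under stuttering. Preugschat and
Wilke~\cite{prw} decide membership in standard fragments through
forbidden patterns in backward-deterministic automata, and our devices
follow that style. In our theorems the fragment is the input.

Completeness of arbitrary formula-defined connectives was studied for
modal logics by Kuznetsov and Ra\c{t}\u{a}. A recent
survey~\cite{modal} notes that results in that tradition tend to be
negative or confined to locally tabular logics. LTL is not locally
tabular. In automata theory, Babin~\cite{babin} decides completeness
of bases containing all boolean functions, but with feedback as well
as substitution. A formula cannot be fed its own output, and much of
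Section~\ref{props} is devoted to working without feedback. Zhuk and
Prismotrov~\cite{zp} study completeness for definite automata, the
counterpart of templates that use only $\X$.

Two further ideas are borrowed. Using windows without a short period
as markers is familiar from Krieger's marker lemma~\cite{krieger}. The
necessity argument in Theorem~\ref{thm:post} adapts the
irreducibility of the flip-flop in the theory of Krohn and
Rhodes~\cite{kr}.

\section{Summary and Conclusion}
\label{concl}

Given a finite library with ``until'', one can decide whether it
expresses events, and find either a definition of the edge or an
obstruction. Given a finite library with edges and ``eventually'',
four conditions decide whether it expresses ``until''. Without edges,
no algorithm does so, even for next-free templates. This adds a reason
for taking edges as primitive: together with ``eventually'', they make
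the completeness of a pattern library checkable.

The algorithm of Theorem~\ref{thm:main} runs two searches in parallel,
and we have proved no complexity bound for it. Finding one is a
natural next step.

\end{document}
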